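# Every Instance Pays Half the Budget: Optimal Regret of Combinatorial Bandits under Strategic Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Li and Wang bounded the regret of a combinatorial bandit whose arms inflate their signals by $O(m\log T+mB_{\max})$, and conjectured that a linear dependence on the budget is unavoidable. For linear rewards with Gaussian noise, we determine how far this bound can be improved on each instance. Let $B$ be the total budget, held by arms outside the optimal subset, and let $c(\mu)$ be the Graves–Lai constant. For every family of subsets and every instance, the arms can force regret $(1/2-o(1))B$ on any algorithm that guarantees sublinear regret. An example shows that $1/2$ is the best universal constant. We also give an algorithm that does not know the budgets and has regret $(1+\varepsilon)c(\mu)\log T+O(B/\varepsilon)+o(\log T)$. The optimal regret is therefore $\Theta(c(\mu)\log T+B)$, with absolute constants. A second example shows that the factor $1/\varepsilon$ is necessary, and that one unit of budget can raise the optimal regret by $\Omega(\sqrt m)$.

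## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly plays a subset of $m$ arms and observes a signal from each arm played. Dong et al. [1] let each arm $i$ raise its signals by a total of at most $B_i$. For linear rewards and subsets of size at most $K$, their algorithm SCUCB is given $B_{\max}=\max_iB_i$ and has regret
$$O\Big(\frac{mK^2\Delta_{\max}}{\Delta_{\min}^2}\log T+\frac{mK\Delta_{\max}}{\Delta_{\min}}B_{\max}\Big)$$
against all strategies of the arms. They conjecture that no algorithm is sublinear in $B_{\max}$.

A single hard instance would say little about how much of this bound is needed elsewhere. The optimal coefficient of $\log T$ depends heavily on the gaps and on how the subsets overlap, and one might expect the same of the coefficient of the budget. We show that the budget behaves differently. Write $B=\sum_iB_i$ and assume, as in [1], that optimal arms have no budget.

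1. On **every** instance, the arms can force regret $(1/2-o(1))B$ (Theorem 7). Each arm follows a fixed decreasing schedule that does not depend on the algorithm. This proves the conjecture instance by instance, for guarantees that hold against all strategies.
2. The constant $1/2$ cannot be improved (Theorem 9).
3. One algorithm, with no knowledge of the budgets, matches this bound and the Graves–Lai bound up to absolute constants (Theorem 5). When $B>\log^{3/2}T$, it is within a factor $2+o(1)$ of optimal on every instance.
4. The two terms interact. Staying within a factor $1+\varepsilon$ of the Graves–Lai term requires a budget coefficient of order $1/\varepsilon$, and this order is tight (Corollary 11).

### 1.1 Motivating Examples

Consider a crowdsourcing platform with one expert of mean $1$ and $M$ workers of mean $0$, each worker having budget $B_{\max}$. The platform may hire the expert, one worker, or the whole pool of workers. A worker must add more than $1$ per task to look better than the expert. Hiring the pool about $B_{\max}$ times exposes all such workers at once, which suggests that the factor $M$ can be saved.

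The workers can do better by sharing the cost. If each adds $2/M$, the pool looks best for $MB_{\max}/2$ tasks. With arbitrary overlapping teams it is less clear how to share, because the platform may discredit many teams by testing a few workers. We show that market prices always give a suitable division.

## 2 Related Work

Without manipulations, the optimal coefficient of $\log T$ is given by the program of Graves and Lai [3], which was specialized to semi-bandits in [4, 5].

*Adversarial corruptions.* In the model of Lykouris et al. [7], corruption is charged in every round, whether or not the corrupted arm is played. Xu and Li [8] treat CMAB in this model. For linear bandits, Lee et al. [9] and Zhao and Tan [10] combine robustness with instance optimality up to logarithmic factors. For ordinary Gaussian bandits, Jin and Zhou [11] obtain the exact Lai–Robbins term plus an absolute constant times the corruption. They also show, with two arms, that this constant is at least $2$. These guarantees do not transfer to our setting, where an arm pays only when pulled. Corollary 11 rules out an analogue of the upper bound of [11] for strategic CMAB. Its square-root interaction resembles a term in the upper bound of Zimmert and Seldin [12].

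*Adversarial attacks.* An attacker who sees the action and may lower rewards defeats UCB with a logarithmic budget [13]. Wang et al. [14] prove worst-case lower bounds for all algorithms in that model. Balasubramanian et al. [15] characterize the CMAB instances on which a target subset can be promoted cheaply, and find that the answer depends on the instance.

*Strategic manipulations.* When one arm is pulled per round, Feng et al. [2] prove regret $O(B+\sum_i\log T/\Delta_i)$ for UCB, $\varepsilon$-greedy and Thompson sampling, with lower bounds for those three algorithms. The lower bound of [1] is also specific to UCB. We know of no earlier budget lower bound that covers all robust algorithms on all combinatorial instances.

*Techniques.* Our prices come from the Eisenberg–Gale program [16], in a public-goods form like that of [17]. Imitating a second instance is a standard lower-bound device [7, 11, 14], and Theorem 10 uses the change of measure of [20]. Our algorithm has the estimate, explore and recover structure of [6]. Its subroutine is a sliding-window rule of the kind used for rotting bandits [18].

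## 3 Problem Formulation

Let $\mathcal S$ be a family of subsets of $[m]$ that covers every arm. For a vector $a$, write $a(S)=\sum_{i\in S}a_i$. In round $t\le T$ the learner plays $S_t\in\mathcal S$ and observes $x_{i,t}+z_{i,t}$ for each $i\in S_t$. The rewards $x_{i,t}\sim N(\mu_i,1)$ are independent, and $\mu\in\mathbb R^m$.

Arm $i$ chooses $z_{i,t}\ge0$, possibly at random, from its own past pulls, rewards and manipulations. Its manipulations in the rounds where it is pulled must sum to at most $B_i$. This is the model of [1] with linear rewards and exact optimization.

Let $S^*$ maximize $\mu(S)$. It is unique unless we say otherwise. Put $\Delta_S=\mu(S^*)-\mu(S)$, and let $\Delta_{\min}$ be the smallest positive gap. The family and the means are fixed as $T\to\infty$, while the budgets may depend on $T$. We write $L=\log T$ and $B=\sum_iB_i$.

**Definition 1 (Regret).** The realized regret is $\mathcal R=\sum_t\Delta_{S_t}$. The regret $R_T(\mu)$ is the supremum of $\mathbb E\mathcal R$ over all strategies of the arms.

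**Definition 2 (Robust algorithm).** An algorithm, which may know $T$ and all the budgets, is *robust* if $R_T(\lambda)=o(T)$ for every $\lambda\in\mathbb R^m$. It is *uniformly good* if $R_T(\lambda)=O(B)+o(T^a)$ for every $\lambda$ and every $a>0$.

A guarantee like that of SCUCB makes an algorithm uniformly good, and hence robust when $B=o(T)$. Our lower bounds concern instances with $B_i=0$ on $S^*$. Dong et al. adopt this as a normalization, and their regret proof does not use it. We treat it the same way: Definition 2 also covers vectors $\lambda$ under which an arm with a budget is optimal.

**Definition 3 (Exploration program).** Fix $\hat S\in\mathcal S$. For nonnegative weights $w=(w_S)_{S\ne\hat S}$, let
$$n_i(w)=\sum_{S\ni i}w_S,\qquad \phi_S(w)=\Big(2\sum_{i\in S\setminus\hat S}\frac1{n_i(w)}\Big)^{1/2}.$$
For positive $g=(g_S)_{S\ne \hat S}$, let
$$C(g)=\min\Big\{\sum_Sw_Sg_S:\ \phi_S(w)\le g_S\text{ for all }S\ne\hat S\Big\}.$$
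The Graves–Lai constant $c(\mu)$ is $C(\Delta)$ for $\hat S=S^*$.

The Graves–Lai bound concerns arms that do not manipulate. If an algorithm then has regret $o(T^a)$ for all means and all $a>0$, its regret at $\mu$ is at least $(c(\mu)-o(1))L$. See [5, Theorem 1], rescaled to unit variance.

## 4 Primal–Dual Verification

We first give the algorithm that our lower bounds will match. Solving the exploration program with the apparent gaps is not enough. A rarely played arm can cheaply shrink many apparent gaps and so cause expensive exploration of other arms. Our remedy is to also play the *dual* solution of the program, which forces such an arm to pay.

**Lemma 4.** *For every positive $g$ there are weights $q_S\ge0$ with $\sum_Sq_Sg_S=2C(g)$ such that, whenever $\phi_S(w')\le g'_S$ for all $S$,*
$$C(g)\le\sum_Sw'_Sg_S+\sum_Sq_S(g'_S-g_S).$$

Fix $\varepsilon\in(0,1/10]$ and set
$$\theta=\frac1{\log L},\quad\eta=\theta^2,\quad h=\lceil L^{1/2}\rceil,\quad h'=\lceil L^{1.1}\rceil,\quad H=\lceil L^{1/4}\rceil,\quad\tau=\frac{L}{(1-\varepsilon)^3H}.$$

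A *block* is a run of rounds in which one subset is played. The *reading* of an arm in a block is its average signal there. The subroutine $\mathrm{Follow}(k)$ uses blocks of length $k$. It first plays, for each arm, one block containing that arm. After that it always plays a subset with the largest sum of most recent readings.

**Algorithm 1 (PDV).** Input: $\mathcal S$, $T$, $\varepsilon$.

**Stage 1.** Run $\mathrm{Follow}(h)$ for $\lceil L^{3/2}\rceil$ blocks, and let $\hat S$ be the subset played most. For $i\in\hat S$, let $\ell_i$ be its average reading over the blocks of $\hat S$. For $i\notin\hat S$, set $\ell_i=1/\theta$.

**Stage 2.** Repeat the attempt below, using blocks of length $h$. After $H$ successes, go to Stage 3. If $\lceil L^{0.7}\rceil$ blocks are used up first, go to Stage 4.

A *drop* is a reading below $\ell_i-\eta$ from an arm $i\notin\hat S$. It resets $\ell_i$ to that reading and ends the current attempt without success. An attempt sets $g_S=\ell(\hat S)-\ell(S)$ for $S\ne\hat S$ and proceeds as follows.

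- **(a)** If some $g_S<\theta$, play one block of $S$ and end the attempt without success.
- **(b)** Let $w$ attain $C(g)$, and take $q$ from Lemma 4. Play each $S\ne\hat S$ for $\lceil\tau(w_S+\varepsilon q_S)/h\rceil$ blocks. For each $i\notin\hat S$, put its readings from these blocks on a new list. Let $\tilde\mu_i$ denote the current average of that list.
- **(c)** While some $S$ has $\sum_{i\in S\setminus\hat S}(\tilde\mu_i-\ell_i)>\varepsilon g_S$, play one block of $S$. For each $i\in S\setminus\hat S$, replace the largest entry of its list by the new reading. When this loop ends, the attempt succeeds.

**Stage 3.** Play $\hat S$ in blocks of length $h'$ until some $i\in\hat S$ gives a reading below $\ell_i-3\eta$.

**Stage 4.** Run $\mathrm{Follow}(h')$ until round $T$.

**Theorem 5.** *For every $\mathcal S$ and $\mu$, and for all budgets, including budgets on optimal arms, PDV satisfies*
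$$R_T(\mu)\le(1+7\varepsilon)\,c(\mu)\log T+\frac3\varepsilon B+o(\log T).$$
*If $B>\log^{3/2}T$, then $R_T(\mu)\le(1+o(1))B$. The remainders do not depend on the budgets, and PDV is uniformly good.*

*Proof sketch.* Upward manipulations cannot make a good subset look bad, so $H$ successes certify all alternatives to $\hat S$. If the arms raise $C(g)$ above $c(\mu)$, Lemma 4 shows that the plays of $\varepsilon q$ cost them an $\varepsilon$ fraction of the increase. Each block in step (c) discards manipulations worth an $\varepsilon$ fraction of its apparent cost. Appendix A gives the full proof.

## 5 Lower Bounds for Strategic Budget

### 5.1 Every instance pays half

The next lemma divides the gaps among the arms.

**Lemma 6.** *Let $\pi$ be a probability vector supported on $I\subseteq[m]\setminus S^*$, with $\pi_i>0$ on $I$. There are weights $(w_S)_{S\ne S^*}\ge0$ and prices $p_i$, positive on $I$ and zero elsewhere, such that*
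$$p(S)\le\Delta_S\ \text{ for all }S,\qquad p_in_i(w)=\pi_i\ \text{ for all }i,\qquad\sum_Sw_S\Delta_S=1.$$

**Theorem 7.** *Fix any $\mathcal S$ and $\mu$. Let the budgets vanish on $S^*$, with $B\to\infty$ and $B=o(T)$. Every robust algorithm has*
$$R_T(\mu)\ge\big(\tfrac12-o(1)\big)B.$$

*Proof sketch.* Arm $i$ starts by adding about $2p_i$ and lowers this amount linearly to zero. Each pull of $i$ accounts for at least $p_i$ regret. Whichever subsets the learner plays, some subset still looks better than $S^*$ until the regret reaches about $B/2$. A robust learner cannot stop earlier, because the current signal levels might be the true means. See Appendix B.

**Corollary 8.** *Let the budgets vanish on $S^*$, with $B=o(T)$. Up to an additive $o(\log T+B)$, every uniformly good algorithm has regret at least $\max\{c(\mu)\log T,\ B/2\}$, and PDV with $\varepsilon=1/10$ has regret at most $1.7\,c(\mu)\log T+30B$.*

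### 5.2 One half is the right constant

For large budgets, Theorems 5 and 7 place the coefficient of $B$ between $1/2$ and $1$. It equals $1$ when all subsets are singletons (Remark 16). The lower end is also tight.

**Theorem 9.** *For every $\kappa>0$ there are $\mathcal S$ and $\mu$ with the following property. Suppose $B$ is divided equally among the arms outside $S^*$, with $\log T=o(B)$ and $B=o(T)$. Then some uniformly good algorithm has $R_T(\mu)\le(1/2+\kappa)B$ for all large $T$.*

The example lets the learner test each arm for a secret, uniformly random length of time. An arm must spread its budget over the longest possible test, while the learner pays for only half that length on average. Appendix C gives the construction.

### 5.3 The two terms do not simply add

Take arms $0$ and $1$ and a set $U$ of $M\ge16$ further arms. The subsets are $\{0\}$, $U$, and the pairs $\{1,i\}$ for $i\in U$. The means are $\mu_0=0$, $\mu_1=-3$, and $\mu_i=-1$ on $U$. Only arm $1$ has a budget.

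**Theorem 10.** *On this instance, $c(\mu)\le(1+6/\sqrt M)M/8$. If $s\in(0,1)$ and $B=\frac13s^2M\log T$, every uniformly good algorithm has*
$$R_T(\mu)\ge\big(1+2s-o(1)\big)\frac M8\log T.$$

Thus for $s\ge6/\sqrt M$, the excess over the Graves–Lai term is at least of order $\sqrt{B\,c(\mu)\log T}$.

**Corollary 11.** *On this instance the following hold for uniformly good algorithms, even if they know the budgets.*

1. *If $M>36$ and $B=12\log T$, then $R_T(\mu)\ge c(\mu)\log T+\big(\sqrt M/16-o(1)\big)B$.*
2. *Suppose that $R_T(\mu)\le(1+\varepsilon)c(\mu)\log T+bB+o(\log T)$ whenever $B=O(\log T)$, where $\varepsilon\ge0$ and $\varepsilon+12/\sqrt M<1$. Then*
$$b\ge\frac{3}{8\,(\varepsilon+12/\sqrt M)}.$$

Letting $M\to\infty$ and comparing with Theorem 5, the best instance-independent coefficient $b$ lies between $3/(8\varepsilon)$ and $21/\varepsilon$ for every $\varepsilon\in(0,0.7]$. For $\varepsilon=0$, no such coefficient exists.

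## 6 Conclusion

For linear rewards with Gaussian noise, the bound of Dong et al. can be improved to $O(c(\mu)\log T+B)$ without knowing the budgets. On no instance can it be improved by more than a further absolute constant. The universal constant $1/2$ and the order of the trade-off between the two terms are both tight.

The results are asymptotic on fixed instances, and we make no claim that PDV is computationally efficient. Like the guarantee of SCUCB, they concern the worst strategies of the arms, which need not form an equilibrium. For nonlinear rewards we prove only linearity in the budget (Remark 16), and leave the optimal coefficient open.

## A Regret Analysis of PDV

**Proof of Lemma 4.** Each $\phi_S$ is convex, being a Euclidean norm of nonnegative convex functions. Large weights are strictly feasible, and the minimum is attained at some $w$ because $g>0$. By Slater's theorem there are multipliers $q\ge0$ with $q_S(\phi_S(w)-g_S)=0$ and
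$$C(g)\le\sum_Sw'_Sg_S+\sum_Sq_S\big(\phi_S(w')-g_S\big)$$
for all $w'$ at which the $\phi_S$ are finite. Equality holds at $w'=w$. This gives the stated inequality.

At $w'=tw$, the right side equals $tC(g)+(t^{-1/2}-1)\sum_Sq_Sg_S$. Its derivative vanishes at $t=1$, so $\sum_Sq_Sg_S=2C(g)$. ∎

In the rest of this appendix, asymptotic notation depends only on $\mathcal S$, $\mu$ and $\varepsilon$. Let $\mathcal R^{(k)}$ be the realized regret of Stage $k$, and let $B^{(k)}$ be the budget spent in it.

Draw an independent table of noise for each stage in advance. Let $\xi_{i,j}$ be the average noise of arm $i$ in block $j$ of a stage, whether or not the arm is played. Define two events.

- $G_1$: all $|\xi_{i,j}|\le\eta$ in Stages 1 and 2.
- $G_2$: all $|\xi_{i,j}|\le\eta$ in Stages 3 and 4, and the table of Stage 2 satisfies $\sum_{i,j}h\xi_{i,j}^2<2L/(1-\varepsilon)$.

Gaussian tails give $\mathbb P(G_1^c)\le O(L^{3/2})e^{-h\eta^2/2}=o(L^{-2})$. The first condition of $G_2$ fails with probability at most $4mTe^{-h'\eta^2/2}=o(1/T)$.

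The sum in the second condition is chi-squared with $N=m\lceil L^{0.7}\rceil$ degrees of freedom. By Chernoff's bound with parameter $(1-\varepsilon/2)/2$, this condition fails with probability at most
$$(2/\varepsilon)^{N/2}\,T^{-(1-\varepsilon/2)/(1-\varepsilon)}=o(1/T).$$
Hence $\mathbb P(G_2^c)=o(1/T)$.

The next two lemmas allow several optimal subsets.

**Lemma 12.** *If all its noise averages are at most $\eta$ in absolute value, a run of $\mathrm{Follow}(k)$ during which the arms spend $B'$ has realized regret at most $(1+o(1))B'+O(k)$.*

*Proof.* The first $m$ blocks cost $O(k)$. Suppose a suboptimal $S$ is chosen later, and let $\bar z_i$ be the average manipulation in the most recent reading of arm $i$. Since $S$ was preferred to $S^*$,
$$\mu(S)+\bar z(S)+m\eta\ge\mu(S^*)-m\eta.$$
Therefore $(1-2m\eta/\Delta_{\min})\Delta_S\le\bar z(S)$. Playing $S$ replaces these readings, so each is charged at most once. Multiply by $k$ and sum over blocks. ∎

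**Lemma 13.** *On $G_2$, we have $\mathcal R^{(3)}\le(1+o(1))B^{(3)}+O(h')$.*

*Proof.* We may assume that Stage 3 is reached and that $\hat S$ is suboptimal. Put $A=S^*\setminus\hat S$. The values $\ell_i$ for $i\in\hat S$ never change, and we claim that
$$\mu(A)\le\ell(\hat S\setminus S^*).\tag{1}$$

Suppose not. At the end of each successful attempt,
$$\tilde\mu(A)\le\ell(A)+\varepsilon g_{S^*}=\ell(\hat S\setminus S^*)-(1-\varepsilon)g_{S^*}<\mu(A)-(1-\varepsilon)g_{S^*}.$$
Let $\bar\xi_i$ be the average noise on the list of arm $i$. Manipulations are nonnegative, so $\bar\xi(A)<-(1-\varepsilon)g_{S^*}$.

The list of arm $i$ represents $k_i\ge\tau n_i(w)$ samples. Feasibility of $w$ gives $\sum_{i\in A}1/k_i\le g_{S^*}^2/(2\tau)$. By Cauchy–Schwarz,
$$\sum_{i\in A}\ \sum_{j\text{ on the list of }i}h\xi_{i,j}^2\ \ge\ \sum_{i\in A}k_i\bar\xi_i^2\ \ge\ 2\tau(1-\varepsilon)^2.$$
The $H$ successful attempts use disjoint blocks. Their contributions total at least $2L/(1-\varepsilon)$, which contradicts $G_2$. This proves (1).

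In every block of Stage 3 except the last, arm $i\in\hat S$ adds at least $\ell_i-\mu_i-4\eta$ per round on average. By (1), the arms of $\hat S\setminus S^*$ together add at least $\Delta_{\hat S}-4m\eta$ per round. The last block costs $O(h')$. ∎

**Lemma 14.** *Suppose that $G_1$ holds, $\hat S=S^*$, and $|\ell_i-\mu_i|\le2\eta$ on $S^*$. Then*
$$\mathcal R^{(2)}\le\frac{1+2\varepsilon}{(1-\varepsilon)^3}c(\mu)L+\Big(3+\frac2\varepsilon+o(1)\Big)B^{(2)}+o(L).$$

*Proof.* For large $T$, we always have $\ell_i\ge\mu_i-\eta$ outside $S^*$. Consequently,
$$g_S\le\Delta_S+2m\eta.\tag{2}$$
Each drop lowers some $\ell_i$ by more than $\eta$, so there are $O(\theta^{-3})$ drops. The blocks containing them cost $o(L)$ in total.

Call the other blocks *steady*. In a steady block of $S$, let $y_i$ be the reading and $\bar z_i$ the average manipulation of an arm $i\in S\setminus S^*$. Put $Z=\bar z(S\setminus S^*)$. Since $\ell_i-\eta\le y_i\le\mu_i+\bar z_i+\eta$,
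$$\Delta_S-g_S\le Z+2m\eta,\tag{3}$$
$$0\le y_i-\ell_i+\eta\le\bar z_i+3\eta.\tag{4}$$

Let $W$ be the sum of $h(Z+3m\eta)$ over steady blocks. Every round of Stage 2 costs at least $\Delta_{\min}$, so $W\le B^{(2)}+o(\mathcal R^{(2)})$. By (3), the regret of the steady blocks is at most $W$ plus their *apparent cost*, the sum of $hg_S$ over these blocks. We bound the apparent cost step by step.

*Step (a).* Here $g_S<\theta$, so the total apparent cost is at most $o(\mathcal R^{(2)})$.

*Step (b).* By Lemma 4 and (2), one execution has apparent cost at most $(1+2\varepsilon)\tau C(g)+O(h)$. The weights $w_S=2m/\theta^2$ are feasible, so $C(g)=O(\theta^{-2})$. Only $O(\theta^{-3})$ executions are interrupted by a drop or by the block limit. These contribute $O(\tau\theta^{-5})=o(L)$.

For a completed execution, apply Lemma 4 with $g'=\Delta$ and with $w'$ attaining $c(\mu)$. By (2),
$$\tau C(g)\le(1+o(1))\tau c(\mu)+\tau\sum_Sq_S(\Delta_S-g_S).$$
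Each $S$ is played for at least $\varepsilon\tau q_S$ rounds, all in steady blocks. By (3), the last term is at most $1/\varepsilon$ times the contribution of this execution to $W$.

There are at most $H+O(\theta^{-3})=(1+o(1))H$ completed executions, and $Hh=o(L)$. So step (b) has total apparent cost at most
$$(1+2\varepsilon)\big(H\tau c(\mu)+W/\varepsilon\big)+o(L).$$

*Step (c).* The largest entry of a list is at least its average. The entries removed after a steady block of $S$ therefore satisfy $\sum_i(y_i-\ell_i+\eta)>\varepsilon g_S$. They come from steady blocks of the same attempt, and each entry is removed at most once. By (4), the total apparent cost is at most $W/\varepsilon$.

Adding these bounds gives
$$\mathcal R^{(2)}\le(1+2\varepsilon)H\tau c(\mu)+(3+2/\varepsilon)W+o(L)+o(\mathcal R^{(2)}).$$
Substituting the value of $\tau$ and the bound on $W$ proves the lemma. ∎

**Proof of Theorem 5.** The event $G_2^c$ contributes $o(1)$ to the regret. Stages 1 and 2 last $O(L^2)$ rounds. On $G_2$, Lemmas 12 and 13 therefore give $\mathcal R\le(1+o(1))B+O(L^2)$, even if the optimum is not unique. This shows that PDV is uniformly good. It also shows that $G_2\setminus G_1$ contributes $o(1+B)$. Now assume $G_1\cap G_2$.

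Suppose first that $B>L^{3/2}$. Stage 2 costs $O(L^{1.2})=o(B)$, and $h'=o(B)$. Lemmas 12 and 13 cover the other stages, so $\mathcal R\le(1+o(1))B$.

Suppose next that $B\le L^{3/2}$. By Lemma 12, $\mathcal R^{(1)}\le(1+o(1))B^{(1)}+o(L)$. Stage 1 has at least $L^2$ rounds, of which only $O(L^{3/2})$ are suboptimal. Hence $\hat S=S^*$, and on $S^*$,
$$|\ell_i-\mu_i|\le\eta+2B/L^2\le2\eta.$$
Thus Lemma 14 applies. There are two ways for Stage 2 to end.

- If it ends with $H$ successes, every reading in Stage 3 is at least $\mu_i-\eta\ge\ell_i-3\eta$. There is no further regret.
- If it reaches the block limit, then $\mathcal R^{(2)}\ge\Delta_{\min}L^{1.2}$. Lemma 14 then forces $B=\Omega(L^{1.2})$. By Lemma 12, $\mathcal R^{(4)}\le(1+o(1))B^{(4)}+o(B)$.

For $\varepsilon\le1/10$ we have $(1+2\varepsilon)/(1-\varepsilon)^3\le1+7\varepsilon$ and $3+2/\varepsilon<3/\varepsilon$. The slack in the second inequality absorbs the $o(B)$ terms. Since $\sum_kB^{(k)}\le B$, the theorem follows. ∎

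## B Lower Bound on Every Instance

Let $N_i$ be the total number of pulls of arm $i$.

**Proof of Lemma 6.** Maximize
$$\sum_{i\in I}\pi_i\log n_i(w)-\sum_{S\ne S^*}w_S\Delta_S$$
over $w\ge0$. All these gaps are positive, so a maximizer exists, and it has $n_i(w)>0$ on $I$. Put $p_i=\pi_i/n_i(w)$ on $I$ and $p_i=0$ elsewhere.

The partial derivative in $w_S$ is $p(S)-\Delta_S$. It is nonpositive, and it vanishes when $w_S>0$. Also $p(S^*)=0$. Finally,
$$\sum_Sw_S\Delta_S=\sum_Sw_Sp(S)=\sum_ip_in_i(w)=1.\qquad∎$$

**Lemma 15.** *Suppose arm $i$ adds $z_i(k)$ on its $k$-th pull. Assume each schedule $z_i$ is deterministic, nonincreasing and within budget, with values in a finite set that does not depend on $T$. Put $\zeta_i=z_i(N_i+1)$. For a robust algorithm,*
$$\mathbb P\big(S^*\text{ is played at least }T/2\text{ times and is not optimal for }\mu+\zeta\big)\to0.$$

*Proof.* Fix a possible value $v$ of $\zeta$ such that $S^*$ has a gap $\gamma>0$ under $\mu+v$. Let $E_v$ be the event that $\zeta=v$ and that $S^*$ is played at least $T/2$ times.

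Consider a second environment with means $\mu+v$ and schedules $(z_i(k)-v_i)^+$. These schedules respect the budgets. Run both environments with the same noise and the same randomness for the algorithm.

On $E_v$, every pull in the first run has $z_i(k)\ge v_i$. By induction on the rounds, the two runs then have the same signals and the same actions. Hence $R_T(\mu+v)\ge\mathbb P(E_v)\gamma T/2$, and robustness gives $\mathbb P(E_v)\to0$. Sum over the finitely many $v$. ∎

**Proof of Theorem 7.** By compactness, it suffices to treat a subsequence of horizons on which $B_i/B\to\pi_i$ for all $i$. Let $I$ be the support of $\pi$, and take $w$ and $p$ from Lemma 6.

Fix an integer $J\ge5$. Put $B'=(1-1/J)B$, and put $D_i=\pi_iB'/p_i$ for $i\in I$. Arms outside $I$ add nothing, and an arm $i\in I$ uses the schedule
$$z_i(k)=2p_i\Big(1-\frac{\lceil Jk/D_i\rceil}{J}\Big)^+.$$
Its total spending is at most
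$$\int_0^{D_i}2p_i(1-x/D_i)\,dx=\pi_iB',$$
which is at most $B_i$ for large $T$. So Lemma 15 applies.

Since $p(S)\le\Delta_S$, every run satisfies $\mathcal R\ge\sum_ip_iN_i$. For $i\in I$ we also have
$$\zeta_i\ge2p_i\Big(1-\frac1J-\frac{N_i+1}{D_i}\Big).$$
Using $p_in_i(w)=\pi_i$, we obtain
$$\sum_Sw_S\zeta(S)=\sum_{i\in I}n_i(w)\zeta_i\ \ge\ 2-\frac2J-\frac{2}{B'}\Big(\mathcal R+\sum_ip_i\Big).$$

Suppose $\mathcal R\le(1/2-2/J)B'$. For large $T$, the right side then exceeds $1=\sum_Sw_S\Delta_S$. So some $S$ has $\zeta(S)>\Delta_S$. As $\zeta(S^*)=0$, the subset $S^*$ is not optimal for $\mu+\zeta$. Moreover, $S^*$ is played at least $T-B/\Delta_{\min}\ge T/2$ times.

By Lemma 15, this has vanishing probability. Hence
$$R_T(\mu)\ge(1-o(1))\Big(\frac12-\frac2J\Big)\Big(1-\frac1J\Big)B.$$
Let $J\to\infty$. ∎

**Proof of Corollary 8.** The upper bound is Theorem 5. Theorem 7 gives the term $B/2$ along any subsequence on which $B\to\infty$, and a bounded $B$ is absorbed by the remainder. Along horizons with $B\le L^2$, the algorithm has regret $o(T^a)$ for all $a>0$, so the Graves–Lai bound gives the term $c(\mu)L$. Along the other horizons, $B/2$ is eventually the larger term. ∎

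**Remark 16.** Lemma 15 has two further consequences, under the budget assumptions of Theorem 7.

If all subsets are singletons, let each suboptimal arm $i$ add $\Delta_{\{i\}}+\kappa$ for as long as it can afford to, and then nothing. By the lemma, with probability tending to one the learner either exhausts every such schedule or incurs linear regret. Letting $\kappa\to0$ gives regret $(1-o(1))B$.

The proof of the lemma does not use linearity. For any reward function of [1], suppose a fixed shift $v\ge0$, supported outside $S^*$, makes $S^*$ suboptimal. Constant schedules $v_i$ then give regret at least $(1-o(1))\Delta_{\min}\min_{i:v_i>0}\lfloor B_i/v_i\rfloor$.

## C The Two Examples

**Proof of Theorem 9.** Fix $\delta\in(0,1]$ and integers $J,M\ge2$, to be chosen at the end. The arms are $0$ and the points $u\in U=[J]^M$. The subsets are $\{0\}$ and
$$A_{d,j}=\{u\in U:u_d\ge j\},\qquad d\in[M],\ j\in[J].$$
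Set $\mu_0=0$ and $\mu_u=-1$, so that $S^*=\{0\}$. Each $u$ has budget $b=B/|U|$.

*The algorithm.* Use blocks of length $k=\lceil(1+\delta)b/J\rceil$. Draw $d\in[M]$ uniformly. Play one block of each of $A_{d,1},\dots,A_{d,J}$ in this order, and then one block of $\{0\}$. Let $\ell_i$ be the smallest reading of arm $i$.

Test whether $\ell(A)+\delta/8\le\ell_0$ for every subset $A\ne\{0\}$ in the family. If so, play $\{0\}$ to the end. Otherwise run PDV with $\varepsilon=1/10$. The analysis in Appendix A uses only that manipulations are nonnegative and within budget, so it applies to this restart.

Since $\log T=o(k)$, with probability $1-o(1/T)$ all noise averages in these $J+1$ blocks are smaller than $\delta/(8m)$ in absolute value. On that event, under any means, the test can pass only if $\{0\}$ is optimal. The first $J+1$ blocks cost $O(B)$, so the algorithm is uniformly good.

Under $\mu$, the first $J+1$ blocks cost
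$$k|U|\frac{J+1}2=(1+\delta)\Big(1+\frac1J\Big)\frac B2+O(1).\tag{5}$$
It remains to show that the test usually passes.

*The arms cannot anticipate $d$.* Condition on the noise and on the randomness of the arms. Imagine that arm $u$ is pulled in all of the first $J$ blocks. Let $a_j(u)$ be the smallest of its average manipulations in blocks $1,\dots,j$ of that run. These numbers do not depend on $d$, they are nonincreasing in $j$, and
$$\sum_ja_j(u)\le\frac bk\le\frac J{1+\delta}.\tag{6}$$
In the actual run, $u$ is pulled in blocks $1,\dots,u_d$ and sees the same history during them. So $\ell_u$ is at most $-1+a_{u_d}(u)$ plus a noise average.

Give $U$ the uniform measure. By the Hoeffding decomposition [19], $a_j=\sum_{D\subseteq[M]}a_j^D$ with orthogonal components. Here $a_j^D$ depends only on the coordinates in $D$ and has mean zero in each of them. Put
$$e_j(d)=\|a_j^{\{d\}}\|^2+\sum_{d'\ne d}\|a_j^{\{d,d'\}}\|^2.$$
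Then $\sum_de_j(d)\le2\|a_j\|^2\le2J^2$.

Let $\rho=\delta/(4J^2)$, and call $d$ *good* if $e_j(d)\le\rho^2$ for all $j$. By Markov's inequality and a union bound, $d$ is good with probability at least $1-2J^3/(M\rho^2)$.

Fix a good $d$, and let $A=A_{d',j'}$ with $d'\ne d$. The function $(\mathbf 1\{u_d=j\}-1/J)\mathbf 1_A$ has norm at most $1$, and its only components are indexed by $\{d\}$ and $\{d,d'\}$. Its inner product with $a_j$ is therefore at most $\rho$. Summing over $j$ and using (6),
$$\mathbb E_u\big[a_{u_d}(u)\mathbf 1_A\big]\le\frac{|A|/|U|}{1+\delta}+J\rho.\tag{7}$$

Now let $A=A_{d,j'}$. The inner-product bound for $A_{d',1}=U$ gives
$$\mathbb E_u\big[a_{u_d}(u)\mathbf 1_A\big]\le\frac1J\sum_{j\ge j'}\mathbb E_ua_j+J\rho.$$
Since $a_j$ is nonincreasing in $j$, (6) bounds the average of $\mathbb E_ua_j$ over $j\ge j'$ by $1/(1+\delta)$. As $|A|/|U|=(J-j'+1)/J$, inequality (7) holds here too.

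*The test passes.* Every $A\ne\{0\}$ in the family has $|A|/|U|\ge1/J$. By (7), the average of $a_{u_d}(u)$ over $A$ is at most
$$\frac1{1+\delta}+J^2\rho\le1-\frac\delta4.$$
So when $d$ is good and the noise is small, $\ell(A)-\ell_0\le-\delta|A|/4+\delta/8\le-\delta/8$.

If the test fails, Theorem 5 bounds the further expected regret by $(30+o(1))B$. Together with (5),
$$\limsup_{T\to\infty}\frac{R_T(\mu)}B\le\frac{(1+\delta)(1+1/J)}2+\frac{60J^3}{M\rho^2}.$$
Choose $\delta$ small, then $J$ large, then $M$ large. ∎

**Proof of Theorem 10.** The pairs have gap $4$, and $U$ has gap $M$. Put weight $(1+M^{-1/2})/8$ on $U$ and total weight $(1+M^{1/2})/8$ on the pairs. Then
$$\frac1{n_1}+\frac1{n_i}\le8=\frac{4^2}2\quad(i\in U),\qquad\sum_{i\in U}\frac1{n_i}\le8M\le\frac{M^2}2.$$
These weights are feasible, so $c(\mu)\le(M+5\sqrt M+4)/8\le(M+6\sqrt M)/8$.

Let arm $1$ add $4s$ on each of its first $n=\lfloor B/(4s)\rfloor$ pulls. The realized regret is exactly $3N_1+\sum_{i\in U}N_i$. Let $F$ be the event that $\{0\}$ is played at least $T/2$ times. Fix $\kappa\in(0,1)$ and $i\in U$. We claim that both of the following events have vanishing probability:
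$$E=F\cap\Big\{N_i\le\frac{(1-\kappa)L}8\Big\},\qquad E'=F\cap\Big\{N_1\le n,\ N_i\le\frac{(1-\kappa)L}{8(1-s)^2}\Big\}.$$

For $E$, put $\gamma=4$, so that the bound on $N_i$ reads $2(1-\kappa)L/\gamma^2$. Choose $\gamma'>\gamma$ with $r=(1-\kappa)\gamma'^2/\gamma^2<1$. Let $\mathbb P'$ be the law of the run when $\mu_i$ is raised by $\gamma'$ and arm $1$ keeps its schedule. Under $\mathbb P'$ the subset $\{0\}$ is suboptimal. The algorithm is uniformly good and $B=O(L)$, so $\mathbb P'(F)\le T^{-1+o(1)}$.

Let $\Xi_k$ be the total noise in the first $k$ pulls of arm $i$. Then
$$\frac{d\mathbb P'}{d\mathbb P}=\exp\big(\gamma'\Xi_{N_i}-\gamma'^2N_i/2\big).$$
By Kolmogorov's inequality, $|\Xi_k|\le L^{2/3}$ for all $k\le2L/\gamma^2$, with probability $1-o(1)$. Hence
$$\mathbb P(E)\le o(1)+T^{r+o(1)}\,\mathbb P'(F)=o(1).$$

On $E'$, the run coincides with a run in which $\mu_1$ is raised by $4s$ and no arm manipulates. The pairs have gap $4(1-s)$ in that environment. The same argument, applied there with $\gamma=4(1-s)$, gives $\mathbb P(E')=o(1)$.

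Taking a union over $i\in U$, with probability $1-o(1)$ one of three cases holds.

- $F$ fails, and $\mathcal R\ge2T$.
- $N_1>n$, so that $3N_1\ge sML/4$, and every $i\in U$ has $N_i>(1-\kappa)L/8$.
- Every $i\in U$ has $N_i>(1-\kappa)L/(8(1-s)^2)\ge(1-\kappa)(1+2s)L/8$.

In each case $\mathcal R\ge(1-\kappa)(1+2s)ML/8$ for large $T$. Let $\kappa\to0$. ∎

**Proof of Corollary 11.** For the budget in Theorem 10, we have $sML/8=3B/(8s)$.

For part 1, take $s=6/\sqrt M$, so that $B=12L$. Then $c(\mu)\le(1+s)M/8$. By Theorem 10, the regret exceeds $c(\mu)L$ by at least $3B/(8s)-o(L)=(\sqrt M/16-o(1))B$.

For part 2, take $s=\varepsilon+12/\sqrt M$. Then $(1+\varepsilon)c(\mu)\le(1+s)M/8$. Theorem 10 gives $bB\ge3B/(8s)-o(L)$, and hence $b\ge3/(8s)$. ∎
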